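# Threshold and Live-Edge Models for Several Seed Sets on Heterogeneous Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a multiplex network, the linear threshold model (LTM) and the live-edge model (LEM) give the same activation probabilities for any one seed set. We extend this result to the joint law of the cascades that a single realization produces from several seed sets. For arbitrary monotone protocols, the two models are opposite extremes among all models whose layer inputs are independent and have the probabilities prescribed by the LTM: every convex function of a sum of increasing statistics of the cascades has its least mean in the LEM and its greatest mean in the LTM. The joint laws of the steady states agree on every network exactly when any two seed sets are nested or together contain every agent. On a given network, their total variation distance is at most a difference of two variances. If independence is required only between agents, the LEM remains the lower extreme for two seed sets under Protocols OR and AND. For every $a$-of-$m$ protocol with $1<a<m$, such a lower extreme can fail to exist.

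## I. Introduction

Many questions about spread concern one population under several possible initial conditions. A health agency may ask whether two campaigns would reach the same people. The designer of a robot team may ask whether the robots that respond to a real signal would also respond to a false one. A planner who can observe the population may ask how few seeds would activate all of it. None of these questions is settled by the law of the cascade from each seed set separately.

In the linear threshold model (LTM) [1], [2], an agent activates when enough of its neighbors are active. Kempe et al. [3] showed that, with independent uniform thresholds, activation has the same law as reachability in a live-edge model (LEM). Zhong, Srivastava, and Leonard [4] considered multiplex networks in which each agent combines its layers by Protocol OR or Protocol AND. Their main theorem states that, for a fixed seed set, each agent has the same steady-state activation probability in the multiplex LTM and the multiplex LEM.

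Later work has enlarged the class of models. Chen, Teng, and Zhang [5] proved that general threshold models, hypergraph triggering models, and Boolean-function triggering models generate the same laws of activation sequences. Kagan et al. [6] showed that nonuniform thresholds can rule out an ordinary triggering representation. Chen [7] represented every general threshold model by ordinary reachability with signed weights. These results treat one seed set at a time. Mossel and Roch [8] showed that seeds may be added in stages, which is the idea behind the case of nested seed sets below.

We determine how the LTM and LEM are related for an arbitrary family of seed sets. Our contributions are as follows.

First, for arbitrary monotone protocols, we show that the two models are extremes among *layered models*, whose inputs are independent across agents and layers and have the same probabilities as in the LTM. The LTM maximizes the mean of every supermodular function of the cascades. The LEM minimizes the mean of every convex function of a sum of increasing statistics, and of every supermodular function of two cascades. For one seed set the bounds coincide and give the theorem of [4].

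Second, we characterize the families of seed sets for which the steady states have the same joint law in both models on every network. For a fixed network, we show that the variance of the total cascade size decides joint equivalence and bounds the error when it fails.

Third, we consider the larger class in which only the agents are independent. Among $a$-of-$m$ protocols, OR and AND are exactly those for which a lower extreme for pairs of seed sets exists on every network, and the LEM is such an extreme. With these protocols, the sharp lower bound on the probability of activation from both of two seed sets can be estimated by sampling. Once agents with an intermediate protocol are also allowed, it is NP-hard to approximate to inverse-polynomial additive error.

Some ingredients are classical. Replacing one random element at a time is standard in comparisons of epidemics [9]. Our upper bound uses the rearrangement inequality of Lorentz and Tchen [10], [11], as does the theory of common random numbers [12]. Equality criteria in terms of covariances are familiar for dependence orders [13]. Our lower bound extends, for monotone indicators, the minimality of mutually exclusive risks [14]. Bounding joint outcomes of alternative interventions is the subject of [15]. To our knowledge, the extremal theorems for threshold dynamics, the total variation estimate, and the dichotomy of protocols are new.

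Sections II–IV define the networks and models. The main theorem is in Section V. Section VI treats Protocols OR and AND, and Section VII gives computational consequences. Section VIII shows that the restrictions in our bounds cannot simply be dropped. Section IX concludes.

## II. Multiplex Networks

A *multiplex network* has agent set $V=\{1,\dots,n\}$ and $m$ directed weighted layers. The weight $w^k_{ij}\ge0$ is positive when agent $i$ senses agent $j$ in layer $k$. We write
$$w_i^k(A)=\sum_{j\in A}w^k_{ij},\qquad A\subseteq V,$$
and assume $w_i^k(V)=1$. Cycles and self-loops are allowed. An agent whose only edge in every layer is a self-loop is *inert*; it will be active only if it is a seed.

## III. The Heterogeneous Multiplex LTM

### A. Protocols and Cascades

**Definition 1 (Protocol).** A *protocol* for agent $i$ is a nondecreasing function $u_i:\{0,1\}^m\to\{0,1\}$ with $u_i(0,\dots,0)=0$ and $u_i(1,\dots,1)=1$. The *$a$-of-$m$ protocol* equals $1$ when at least $a$ arguments equal $1$. Protocols OR and AND are the cases $a=1$ and $a=m$.

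**Definition 2 (Cascade).** An *input map* is a nondecreasing function $y:2^V\to\{0,1\}$. Given an input map $y_i^k$ for every agent and layer, the *cascade* from a nonempty seed set $S$ is $X=(S_0,\dots,S_n)$, where $S_0=S$ and
$$S_{t+1}=S_t\cup\{i:u_i(y_i^1(S_t),\dots,y_i^m(S_t))=1\}.\tag{1}$$

The *steady state* $\bar S=S_n$ is the smallest superset of $S$ that (1) leaves unchanged. We order sequences $S_0\subseteq\dots\subseteq S_n$ by inclusion at every time. By induction, a cascade can only grow when its seed set or its inputs are increased.

A *statistic* is a real function of such a sequence. It is *increasing* if it is nondecreasing in this order. Examples are the final size and the indicator that a given agent is active by a given time.

### B. Random Thresholds

**Definition 3 (Multiplex LTM).** Draw independent thresholds $\mu_i^k$ uniformly from $(0,1)$ and set
$$y_i^k(A)=\mathbf 1\{\mu_i^k<w_i^k(A)\}.$$

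In this and every later model, the input maps are drawn once and used for all seed sets.

## IV. The Heterogeneous Multiplex LEM

### A. Live Edges and Reachability

**Definition 4 (Multiplex LEM).** Independently for each $i$ and $k$, draw a *live edge* from $i$ to an agent $J_i^k$, with $\mathbb P(J_i^k=j)=w^k_{ij}$. Set
$$y_i^k(A)=\mathbf 1\{J_i^k\in A\}.$$

**Definition 5 (Reachability).** Agent $i$ is *reachable* from $S$ if there is a finite rooted tree, labeled by agents, with the following properties. The root is labeled $i$, and every leaf is labeled by a seed. The children of a non-leaf node labeled $j$ are labeled $J_j^k$, $k\in K$, for some set $K$ of layers with $u_j(\mathbf 1_K)=1$.

By induction on $t$, such a tree of height at most $t$ exists exactly when $i\in S_t$. Thus the reachable agents form the steady state of the LEM.

**Remark 1.** Definition 5 obeys the recursion of [4, Lemma 2], on which the equivalence proof there rests. Read literally, the branch condition of [4, Definition 5] is weaker. It asks for a nonempty collection of simple live paths from $i$ to the seeds that contains all live edges of each unseeded AND agent it visits.

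To see the difference, take two layers, seed $1$, and AND agents $2,3,4$ whose unique neighbors in the two layers are $(1,3)$, $(1,2)$, and $(2,3)$, respectively. The paths $(4,2,1)$, $(4,2,3,1)$, $(4,3,1)$, and $(4,3,2,1)$ satisfy the branch condition for agent $4$. Yet agents $2$ and $3$ wait for each other, so agent $4$ never activates. We therefore read the theorem of [4] with the recursive definition.

### B. Layered Models

**Definition 6 (Layered model).** A *layered model* consists of $nm$ independent random input maps satisfying
$$\mathbb P(y_i^k(A)=1)=w_i^k(A)\qquad\text{for all }i,k,A.$$

The LTM and LEM are layered models. So is an LTM whose weight vectors are drawn independently with means $w_i^k$. So is the model in which each input draws $N$ independent live edges and a uniform quorum from $\{1,\dots,N\}$, and is positive when the number of these edges leading into $A$ meets the quorum.

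A superscript on $\mathbb P$, $\mathbb E$, or $\operatorname{Var}$ indicates the model.

## V. Equivalence and Extremality of LTM and LEM

Fix nonempty seed sets $S^1,\dots,S^r$, with cascades $X^1,\dots,X^r$ and steady states $\bar S^1,\dots,\bar S^r$. Section V-A studies the effect of changing one input map. Section V-B applies this to the whole network.

**Definition 7 (Supermodularity).** A function of $r$ partially ordered arguments is *supermodular* if the change caused by raising one argument does not decrease when another argument is raised.

For example, if $g$ is convex and $U_1,\dots,U_r$ are increasing statistics, then
$$H=g\big(U_1(X^1)+\dots+U_r(X^r)\big)\tag{2}$$
is supermodular. With indicator statistics, the choices $g(x)=(x-r+1)_+$ and $g(x)=(1-x)_+$ give the events that all, or none, of $r$ increasing events occur.

### A. Changing One Input Map

**Lemma 1.** *Fix a seed set $S$ and all input maps except $y=y_i^k$. Let $(C_0,\dots,C_n)$ be the cascade when $y\equiv0$, and let $D$ be the steady state when $y\equiv1$. Put*
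$$\theta=\min\big(\{t<n:y(C_t)=1\}\cup\{n\}\big).\tag{3}$$

1. *There are sequences $X^{(0)}\ge\dots\ge X^{(n)}$, not depending on $y$, such that the cascade is $X^{(\theta)}$.*
2. *Every statistic has the form $U(X)=c+\sum_{t<n}c_t\,y(C_t)$, with coefficients not depending on $y$. If $U$ is increasing, then every $c_t\ge0$.*
3. *The steady state is $C_n$ if $y(C_n)=0$, and it is $D\supseteq C_n$ otherwise.*

*Proof.* Let $X^{(j)}$ be generated by (1) with the value $y(S_t)$ replaced by $\mathbf 1\{t\ge j\}$. These sequences decrease in $j$. The true cascade agrees with $C_t$ through time $\theta$. If $\theta<n$, then $S_t\supseteq C_\theta$ for $t\ge\theta$, and hence $y(S_t)=1$. This proves 1).

For $t<n$ we have $y(C_t)=\mathbf 1\{\theta\le t\}$. Thus 2) holds with $c=U(X^{(n)})$ and $c_t=U(X^{(t)})-U(X^{(t+1)})$.

If $y(C_n)=0$, then $\theta=n$ and $\bar S=C_n$. In every case, $C_n\subseteq\bar S\subseteq D$. If $y(C_n)=1$, then $y(\bar S)=1$, so the dynamics with $y\equiv1$ also leave $\bar S$ unchanged. Therefore $D\subseteq\bar S$. ∎

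The next lemma compares an arbitrary input map with a threshold. Its first part is the rearrangement inequality [10], [11], whose short proof we include. We write $d_{\rm TV}$ for the total variation distance between laws.

**Lemma 2.** *Let $y$ be a random input map with mean $f(A)=\mathbb E\,y(A)$. Let $y^*(A)=\mathbf 1\{\mu<f(A)\}$, with $\mu$ uniform on $(0,1)$.*

1. *Given $r$ fixed chains $C^s_0\subseteq\dots\subseteq C^s_n$, define $\theta_s$ and $\theta_s^*$ from $y$ and $y^*$ by (3). For every supermodular $h$ on $\{0,\dots,n\}^r$,*
$$\mathbb E\,h(\theta_1,\dots,\theta_r)\le\mathbb E\,h(\theta_1^*,\dots,\theta_r^*).$$
2. *Given sets $A_1,\dots,A_q$ and numbers $c_l\ge1$, put $B_l=y(A_l)$ and $B_l^*=y^*(A_l)$. Then*
$$d_{\rm TV}(B,B^*)\le\operatorname{Var}\Big(\sum_l c_lB_l^*\Big)-\operatorname{Var}\Big(\sum_l c_lB_l\Big).$$

*Proof.* 1) Both vectors have the marginals $\mathbb P(\theta_s\le t)=f(C_t^s)$, $t<n$. Among the laws with these marginals that maximize $\mathbb Eh$, choose one that maximizes $\mathbb E(\sum_s\theta_s)^2$.

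Suppose its support contains incomparable points $x,x'$. Move equal small masses from them to $x\wedge x'$ and $x\vee x'$. This preserves the marginals. It does not decrease $\mathbb Eh$, because telescoping over the coordinates with $x_s>x'_s$ gives
$$h(x\vee x')-h(x')\ge h(x)-h(x\wedge x').$$
It strictly increases the second objective, which is a contradiction. The support is therefore a chain.

A law supported on a chain is determined by its marginals, since its distribution function is the minimum of the marginal distribution functions. Every $\theta_s^*$ is nondecreasing in $\mu$, so $\theta^*$ has this law.

2) Order the sets so that $p_l=f(A_l)$ is nondecreasing. Put $B_0=p_0=0$ and $B_{q+1}=p_{q+1}=1$. Let $N$ count the descents, that is, the indices with $B_l=1$ and $B_{l+1}=0$. For $1\le l<l'\le q$,
$$\mathbb E B_l^*B_{l'}^*-\mathbb E B_lB_{l'}=\mathbb P(B_l=1,\ B_{l'}=0).$$
Hence the difference of variances is at least $2\,\mathbb EN$.

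The vector $B^*$ takes only the values $\pi_l=(\mathbf 1\{j\ge l\})_{j=1}^q$, $l=1,\dots,q+1$. Moreover,
$$\begin{aligned}\mathbb P(B^*=\pi_l)=p_l-p_{l-1}&\le\mathbb P(B_{l-1}=0,B_l=1)\\&\le\mathbb P(B=\pi_l)+\mathbb P(B_{l-1}=0,B_l=1,N\ge1).\end{aligned}$$
The sequence $B_0,\dots,B_{q+1}$ has exactly $N+1$ ascents. Summing over $l$ gives
$$d_{\rm TV}(B,B^*)\le\mathbb E\big[(N+1)\mathbf 1\{N\ge1\}\big]\le2\,\mathbb EN.\qquad∎$$

In the opposite direction, we compare an arbitrary input map with a live edge. Here the mean must be additive.

**Lemma 3.** *Let $w$ be a probability measure on $V$, let $J$ have law $w$, and let $y$ be a random input map with mean $w$. For all sets $A_l$, numbers $c_l\ge0$, and convex $g$,*
$$\mathbb E\,g\Big(\sum_l c_l\mathbf 1\{J\in A_l\}\Big)\le\mathbb E\,g\Big(\sum_l c_l\,y(A_l)\Big).$$

*Proof.* Put $\ell(j)=\sum_l c_l\mathbf 1\{j\in A_l\}$ and $Y=\sum_l c_l\,y(A_l)$. Then $\mathbb E\ell(J)=\mathbb EY$.

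Fix a real number $z$ and let $T=\{j:\ell(j)>z\}$. Monotonicity gives $y(A_l)y(T)\ge y(A_l\cap T)$. Consequently,
$$(Y-z)_+\ge(Y-z)\,y(T)\ge\sum_l c_l\,y(A_l\cap T)-z\,y(T).$$
The mean of the right-hand side is
$$\sum_l c_l\,w(A_l\cap T)-z\,w(T)=\mathbb E(\ell(J)-z)_+.$$
On the finitely many values taken by $Y$ and $\ell(J)$, the function $g$ agrees with an affine function plus a nonnegative combination of functions $(\,\cdot-z)_+$. The result follows. ∎

### B. Several Seed Sets

We now state the main theorem. Part 1) contains [4, Theorem 1] and also follows from [5]. The other parts concern the joint law.

**Theorem 1.** *Consider any multiplex network, any protocols as in Definition 1, any nonempty seed sets $S^1,\dots,S^r$, and any layered model $\mathcal M$.*

1. *Each individual cascade has the same law in $\mathcal M$, the LTM, and the LEM.*

2. *Every supermodular $H(X^1,\dots,X^r)$ satisfies $\mathbb E^{\mathcal M}H\le\mathbb E^{\rm LTM}H$. In particular, $\mathbb E^{\rm LEM}H\le\mathbb E^{\rm LTM}H$.*

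3. *If $H$ has the form (2), or if $r=2$ and $H$ is supermodular, then*
$$\mathbb E^{\rm LEM}H\le\mathbb E^{\mathcal M}H\le\mathbb E^{\rm LTM}H.\tag{4}$$
*Every value between the two bounds is attained by a layered model.*

4. *Let $d$ be the total variation distance between the laws of $(\bar S^1,\dots,\bar S^r)$ in $\mathcal M$ and the LTM, and let $Z=\sum_s|\bar S^s|$. Then*
$$d\le\operatorname{Var}^{\rm LTM}Z-\operatorname{Var}^{\mathcal M}Z\le\frac{(rn)^2}{4}\,d.\tag{5}$$
*Thus these joint laws agree exactly when the two variances agree.*

5. *Fix $V$, $m$, the protocols, and the seed sets. The steady states have the same joint law in the LTM and LEM on every network if and only if any two seed sets are nested or have union $V$. In that case all layered models give the same joint law.*

*Proof.* We pass between two layered models by replacing their input maps one at a time. Every intermediate model is layered. At each step we condition on all other maps and apply Lemma 1 to each seed set. This gives fixed sets $C_t^s$ and $D^s$. By independence, the remaining map $y$ still has mean $w=w_i^k$.

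1) By Lemma 1(2), the conditional mean of any statistic of one cascade depends on the law of $y$ only through $w$. No replacement changes it.

2) By Lemma 1(1), $H=h(\theta_1,\dots,\theta_r)$ for a function $h$ not depending on $y$. Each cascade decreases in its $\theta_s$, and reversing the order of all arguments preserves supermodularity. Hence $h$ is supermodular. By Lemma 2(1), replacing $y$ with its LTM map does not decrease the mean.

3) Suppose first that $H$ has the form (2). By Lemma 1(2), the argument of $g$ is a constant plus a nonnegative combination of the values $y(C_t^s)$. By Lemma 3, replacing $y$ with its LEM map does not increase the mean.

Suppose next that $r=2$ and $H$ is supermodular. Telescoping gives
$$h(\theta_1,\theta_2)=h(\theta_1,n)+h(n,\theta_2)-h(n,n)+\sum_{t,t'<n}b_{tt'}\,y(C_t^1)\,y(C_{t'}^2),\tag{6}$$
where
$$b_{tt'}=h(t,t')-h(t+1,t')-h(t,t'+1)+h(t+1,t'+1)\ge0.$$
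The means of the first three terms in (6) are determined by $w$. For the products, $\mathbb E\,y(A)y(A')\ge w(A\cap A')$, with equality in the LEM. This proves the lower bound. The upper bound is part 2).

Finally, let each map independently follow the LTM with probability $\gamma$ and the LEM otherwise. This is a layered model, and its mean of $H$ is continuous in $\gamma\in[0,1]$.

4) By Lemma 1(3), $|\bar S^s|=|C_n^s|+c_s\,y(C_n^s)$, where $c_s=|D^s\setminus C_n^s|$. The steady states are determined by those values $y(C_n^s)$ for which $c_s\ge1$.

When $y$ is replaced with its LTM map, the conditional mean of $Z$ is unchanged. Lemma 2(2) therefore bounds the conditional total variation distance by the increase in the conditional mean of $Z^2$. Average over the other maps and sum over the $nm$ replacements. The increases telescope, giving the first inequality in (5).

Because $\mathbb EZ$ is the same in both models, the difference of variances equals the difference of the means of $(Z-rn/2)^2$. This function takes values in $[0,(rn)^2/4]$, which gives the second inequality.

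5) Assume the condition on the seed sets. The map $y_i^k$ has no effect on a cascade in which $i$ is a seed. Any two seed sets that omit $i$ are nested, so their sets $C_n^s$ form a chain. The values of $y$ along this chain are nondecreasing, and their joint law is therefore determined by $w$. By Lemma 1(3), no replacement changes the joint law of the steady states.

Conversely, suppose two of the seed sets, $S$ and $T$, admit $j\in S\setminus T$, $j'\in T\setminus S$, and $v\notin S\cup T$. Let $v$ sense $j$ and $j'$ with weight $1/2$ each in every layer, and make all other agents inert. In the LTM, $v$ receives the same inputs from both seed sets, so it activates from both or neither. In the LEM, all its live edges lead to $j$ with probability $2^{-m}$. It then activates from $S$ but not from $T$. ∎

**Remark 2.** The constant in the first inequality of (5) is optimal. Take the last example with $m=1$, $S=\{j\}$, $T=\{j'\}$, and $\mathcal M=\mathrm{LEM}$. The two variances are $1$ and $0$, and $d=1$.

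## VI. The Role of Protocols OR and AND

An observer of cascades need not know that agents process their layers independently. We now remove that assumption. Let
$$f_i(A)=\mathbb P^{\rm LTM}\big(u_i(y_i^1(A),\dots,y_i^m(A))=1\big).$$

**Definition 8 (Agent model).** An *agent model* consists of independent random input maps $\phi_1,\dots,\phi_n$ with means $f_1,\dots,f_n$. Its dynamics are $S_{t+1}=S_t\cup\{i:\phi_i(S_t)=1\}$. The *general threshold model* (GTM) of [3] is the agent model $\phi_i(A)=\mathbf 1\{\mu_i<f_i(A)\}$, with one uniform threshold per agent.

These are the Boolean-function triggering models of [5] with the prescribed means. Every layered model gives an agent model. For nonempty $A$ with $i\notin A$, the condition on the mean is forced if the first iteration from $A$ is to have the same law as in the LTM.

Lemmas 1 and 2 do not use additivity, and they apply to agent models by treating $\phi_i$ as the only input of agent $i$. Thus parts 2) and 4) of Theorem 1 hold for agent models with the GTM in place of the LTM, and each single cascade keeps its law. The lower bound depends on the protocol.

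Call $\mathbb P(v\in\bar S\cap\bar T)$ the *overlap* of seed sets $S,T$ at agent $v$. It is the mean of a supermodular function of two cascades.

**Theorem 2.**

1. *Suppose each agent uses OR or AND. For every network, agent model $\mathcal M$, pair of seed sets, and supermodular function $H$ of their cascades,*
$$\mathbb E^{\rm LEM}H\le\mathbb E^{\mathcal M}H\le\mathbb E^{\rm GTM}H.$$
*Every intermediate value is attained by an agent model.*

2. *Let $1<a<m$. There are a seven-agent network using the $a$-of-$m$ protocol, an agent $v$, and two pairs of seed sets such that no agent model minimizes the overlap at $v$ for both pairs.*

*Proof.* 1) Only the lower bound needs a new argument; intermediate values follow by mixing as before. Replace one agent's map at a time. By (6), it suffices to show that the LEM minimizes $\mathbb E\,\phi(A)\phi(A')$ for all $A,A'$. Every input map satisfies
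$$\phi(A)\phi(A')\ge\phi(A\cap A'),\qquad \phi(A)\phi(A')\ge\phi(A)+\phi(A')-\phi(A\cup A').\tag{7}$$
The means of both right-hand sides are fixed by $f_i$.

Let $L$ be the set of endpoints of the agent's live edges. For AND, the LEM map is $\mathbf 1\{L\subseteq A\}$, and the first inequality is an equality. For OR, it is $\mathbf 1\{L\cap A\ne\varnothing\}$, and the second is an equality.

2) *The network.* Let $\varepsilon=10^{-3}$. Agents $1,\dots,6$ are inert. Agent $v=7$ has the following weights in its first three layers.

| Layer | Each of $1,2$ | Each of $3,4$ | $5$ | $6$ |
|---|---|---|---|---|
| 1 | $\varepsilon$ | $\varepsilon$ | $1/4$ | $3/4-4\varepsilon$ |
| 2 | $4\varepsilon$ | $0$ | $3/4$ | $1/4-8\varepsilon$ |
| 3 | $0$ | $4\varepsilon$ | $3/4$ | $1/4-8\varepsilon$ |

It senses only agent $5$ in $a-2$ further layers and only agent $6$ in the remaining $m-a-1$ layers. Write $f=f_v$ and $\phi=\phi_v$. In any agent model, $\phi$ almost surely depends only on these six neighbors, because it is monotone and its mean does not depend on other agents.

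When $5$ is active and $6$ is not, $v$ needs two of its first three layers. If the active weights in these layers are $x_1,x_2,x_3$, its activation probability is
$$x_1x_2+x_1x_3+x_2x_3-2x_1x_2x_3.$$
For $A\subseteq W=\{1,2,3,4\}$, put $\xi_j=\mathbf 1\{j\in A\}$, $p=\xi_1+\xi_2$, and $q=\xi_3+\xi_4$. Substitution gives $f(\{5\})=21/32$ and
$$\begin{aligned}f(\{5\}\cup A)-f(\{5\})&=\tfrac{23}{8}\varepsilon(p+q)-2\varepsilon^2(p-q)^2-32\varepsilon^3pq(p+q)\\&=4\varepsilon^2\Psi(A)+\lambda(p+q)+R(A),\end{aligned}\tag{8}$$
where
$$\Psi=\tfrac32(p+q)-\tfrac12(p-q)^2,\qquad R=32\varepsilon^3(p+q)(10-pq),$$
and $\lambda=\tfrac{23}{8}\varepsilon-6\varepsilon^2-320\varepsilon^3>0$.

Checking $p,q\in\{0,1,2\}$ shows that $R$ is nondecreasing, with $R(\varnothing)=0$ and $R(W)=768\varepsilon^3$. It also shows that $\Psi$ is a sum of six nondecreasing Boolean functions in two ways:
$$\Psi=(\xi_1\vee\xi_2)+(\xi_3\vee\xi_4)+\xi_1\xi_3+\xi_1\xi_4+\xi_2\xi_3+\xi_2\xi_4,\tag{9}$$
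$$\begin{aligned}\Psi={}&(\xi_1\vee\xi_2\vee\xi_3\vee\xi_4)+\xi_1\xi_2\xi_3\xi_4+\xi_1(\xi_3\vee\xi_4)\\&+\xi_2(\xi_3\vee\xi_4)+\xi_3(\xi_1\vee\xi_2)+\xi_4(\xi_1\vee\xi_2).\end{aligned}\tag{10}$$

*Two agent models.* Each decomposition defines a model as follows. Draw $\mu$ uniformly and start from $\phi(B)=\mathbf 1\{\mu<f(B)\}$ for $B\subseteq\{1,\dots,6\}$. We change only the values on sets $\{5\}\cup A$ with $A\subseteq W$, and only when
$$\mu\in I=[\,f(\{5\}),\ f(\{5\}\cup W)\,).$$
Split $I$ into six intervals of length $4\varepsilon^2$, four of length $\lambda$, and one of length $R(W)$. On the first six, let $\phi(\{5\}\cup A)$ be the respective summands of the chosen decomposition. On the next four, let it be $\xi_1,\dots,\xi_4$. On the last, let it equal $1$ on an initial segment of length $R(A)$ and $0$ elsewhere. By (8), the mean of $\phi$ is $f$.

The map is monotone among the changed sets. Any other subset of a changed set lies in $W$, and any other superset contains $\{5,6\}$. Since
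$$f(W)\le20\varepsilon<\tfrac{21}{32},\qquad f(\{5\}\cup W)\le\tfrac{21}{32}+20\varepsilon<1-20\varepsilon\le f(\{5,6\}),$$
these subsets have value $0$ and these supersets have value $1$ whenever $\mu\in I$. Thus $\phi$ is an input map.

*No common minimizer.* For $A,A'\subseteq W$, let $E(A,A')$ be the event
$$\phi(\{5\}\cup A)=\phi(\{5\}\cup A')=1,\qquad\phi(\{5\})=0.$$
Its probability is the overlap of $\{5\}\cup A$ and $\{5\}\cup A'$ at $v$, minus the constant $f(\{5\})$. Set
$$o_1=\mathbb P\big(E(\{1\},\{4\})\big),\qquad o_2=\mathbb P\big(E(\{1,3\},\{2,4\})\big).$$

No summand of (9), and no $\xi_j$, equals $1$ on both $\{1\}$ and $\{4\}$. So the first model has $o_1\le768\varepsilon^3$. Among the summands of (10) and the $\xi_j$, only the first summand equals $1$ on both $\{1,3\}$ and $\{2,4\}$. So the second model has $o_2\le4\varepsilon^2+768\varepsilon^3$.

In every agent model, (7) and (8) show that $E(\{1\},\{2\})$ and $E(\{3\},\{4\})$ each have probability at least $4\varepsilon^2$. Their intersection lies in $E(\{1\},\{4\})$, and their union lies in $E(\{1,3\},\{2,4\})$. Hence $o_1+o_2\ge8\varepsilon^2$. A common minimizer would give
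$$8\varepsilon^2\le4\varepsilon^2+1536\varepsilon^3,$$
which is false for $\varepsilon=10^{-3}$. ∎

## VII. Computing with Several Seed Sets

### A. Seeding a Known Population

Suppose the seeds are chosen after the input maps have been observed. Let
$$\sigma_b^*=\max_{1\le|S|\le b}|\bar S|,\qquad\kappa=\min\{|S|:\bar S=V\}.$$

**Corollary 1.** *For any protocols, any layered model $\mathcal M$, and all $b\ge1$ and $z$,*
$$\mathbb P^{\rm LTM}(\sigma_b^*>z)\le\mathbb P^{\mathcal M}(\sigma_b^*>z)\le\mathbb P^{\rm LEM}(\sigma_b^*>z).$$
*Among layered models, $\kappa$ is stochastically smallest in the LEM and largest in the LTM. If $m=1$, then*
$$\mathbb E^{\rm LTM}\kappa\ge\sum_C\prod_{(i,j)\in C}w^1_{ij},$$
*where $C$ ranges over directed simple cycles, including self-loops.*

*Proof.* Apply (4) to all seed sets of size at most $b$, with $U_s=\mathbf 1\{|\bar S^s|>z\}$ and $g(x)=(1-x)_+$. Then $H=\mathbf 1\{\sigma_b^*\le z\}$. Taking $z=n-1$ gives the ordering of $\kappa$.

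When $m=1$, each agent has one live edge. All agents are then reachable exactly when each of the disjoint live cycles contains a seed. So $\kappa$ is the number of live cycles in the LEM, and its mean is the displayed sum. ∎

### B. Estimating Influence Spread

The *influence spread* $\mathbb E|\bar S|$ can be estimated without bias from any layered model. When one sample is reused for several seed sets, the model affects the variance.

**Corollary 2.** *Among layered models, the LEM minimizes the variance of $\sum_s c_s|\bar S^s|$ for all $c_s\ge0$. The LTM minimizes the variance of $|\bar S|-|\bar T|$ for all seed sets $S,T$.*

*Proof.* The individual laws do not depend on the model. Apply (4) to $(\sum_s c_s|\bar S^s|)^2$ and to $|\bar S||\bar T|$, respectively. ∎

### C. Sharp Bounds on Overlap

**Algorithm 1 (Overlap bounds for OR and AND).** Given $S,T,v$ and $\eta,\delta\in(0,1)$:

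1. Draw $\lceil\ln(4/\delta)/(2\eta^2)\rceil$ independent realizations of each of the LEM and the GTM.
2. In each realization, compute both $\bar S$ and $\bar T$.
3. For each model, return the frequency of $v\in\bar S\cap\bar T$.

By Theorem 2 and Hoeffding's inequality, with probability at least $1-\delta$ the outputs are within $\eta$ of the least and greatest overlap over all agent models. Each sample takes polynomial time, since $f_i$ is $\prod_k w_i^k$ for AND and $1-\prod_k(1-w_i^k)$ for OR. Intermediate protocols change the complexity.

**Theorem 3.** *Fix $1<a<m$. For networks whose agents use AND or the $a$-of-$m$ protocol, it is NP-hard to approximate the least overlap over agent models within additive error $\eta$, where the integer $1/\eta$ is given in unary.*

*Proof.* In the network of Theorem 2(2), let $x$ be the overlap at $v$ of $\{1,3,5\}$ and $\{2,4,5\}$. Let $x'$ be that of $\{1,5\}$ and $\{4,5\}$. The attainable pairs $(x,x')$ form a fixed rational polytope $K$, since they are a linear image of the laws of $\phi$ with mean $f$.

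No point of $K$ minimizes both coordinates. Hence, for some rational $\nu\in(0,1)$, the function $\nu x+(1-\nu)x'$ is minimized on a segment of positive length. Let $\zeta\ge0$ be this function minus its minimum. Put
$$\pi=\nu/2,\qquad P=\pi x+(1-\pi)x',\qquad Q=\pi x.$$
Then $\zeta=c_1P+c_2Q+\text{const}$, with $c_1=(1-\nu)/(1-\pi)>0$ and $c_2=2-c_1>0$.

Since $\pi\ne\nu$, the function $P$ is not constant on the segment. Write $P=P_0+\Delta\tau$, with $\Delta>0$, so that $\tau$ ranges over $[0,1]$ there. The distance from $\tau$ to $[0,1]$ is at most a fixed multiple of $\zeta$ at the vertices of $K$, and hence on all of $K$ by convexity.

We reduce from maximum independent set. Given a graph $\Gamma$ with $N$ vertices, take inert agents $1,4,5,6$ and seed sets $\{1,5\}$ and $\{4,5\}$. A *gate* on $j,j'$ is an AND agent that senses only $j$ in layer 1, only $j'$ in layer 2, and only $5$ in the other layers. For each vertex $l$ of $\Gamma$, add:

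- an AND agent $e_l$ that senses $5$ and $6$ with weights $\pi$ and $1-\pi$ in layer 1, and only $5$ elsewhere;
- a gate $3_l$ on $1,e_l$ and a gate $2_l$ on $4,e_l$;
- a copy $v_l$ of $v$ that senses $1,2_l,3_l,4,5,6$;
- a gate on $v_l,e_l$.

For each edge $ll'$ of $\Gamma$, add a gate on $v_l,v_{l'}$. The target is an AND agent that senses only $5$ outside layer 1. In layer 1, it gives weight $1/\Omega$ to each edge gate, $\alpha_l/\Omega$ to $v_l$, and $\beta/\Omega$ to each gate on $v_l,e_l$. Here $\Omega$ normalizes the weights, and
$$\alpha_l=\Delta^2\Lambda c_1-\Delta-P_0\deg(l),\qquad\beta=\Delta^2\Lambda c_2.$$
We take $\Lambda$ to be a sufficiently large constant multiple of $N$. Then these weights are positive and $\Omega=O(N^2)$.

By the replacement argument in Theorem 2(1), we may assume that all AND agents follow the LEM. Each $e_l$ is then active from both seed sets with probability $\pi$, and otherwise from neither. Each $v_l$ independently realizes an arbitrary point of $K$, and its overlap is $P_l$. The gate on $v_l,e_l$ has overlap $Q_l$. The overlap at the target, multiplied by $\Omega$, is therefore
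$$\sum_{ll'\in\Gamma}P_lP_{l'}+\sum_l(\alpha_lP_l+\beta Q_l)=c_0+\Delta^2\Big(\sum_{ll'\in\Gamma}\tau_l\tau_{l'}-\sum_l\tau_l+\Lambda\sum_l\zeta_l\Big),$$
where $c_0$ is computable in polynomial time.

Moving $\tau_l$ to the nearest point of $[0,1]$ changes the first two sums in parentheses by $O(N\zeta_l)$. For large enough $\Lambda/N$, the minimum is thus attained with every $\zeta_l=0$ and $\tau_l\in[0,1]$. By multilinearity, it is attained with every $\tau_l\in\{0,1\}$.

The expression in parentheses is then the number of edges in a vertex subset minus the size of that subset. Its minimum is minus the independence number of $\Gamma$, since deleting one endpoint of each such edge leaves an independent set. An error smaller than $\Delta^2/(2\Omega)$ therefore determines the independence number. ∎

## VIII. Limits of the Bounds

The lower bound in (4) does not extend to all supermodular functions of arbitrarily many cascades.

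**Proposition 1.** *There are a single-layer network, six seed sets, a supermodular $H$, and a layered model $\mathcal M$ with $\mathbb E^{\mathcal M}H<\mathbb E^{\rm LEM}H$.*

*Proof.* Let $v$ sense inert agents $1,2,3,4$ with equal weights. Use the six pairs of these agents as seed sets. Form a graph on $\{1,2,3,4\}$ by including the complementary pair of each seed set that activates $v$. Let $H$ be its number of connected components. Adding an edge lowers this number only when its ends are not yet connected, so $H$ is supermodular. In the LEM, the graph is a triangle and an isolated vertex, so $H=2$.

For $\mathcal M$, write $\xi_j=\mathbf 1\{j\in A\}$ and choose the map of $v$ uniformly from
$$\xi_1\vee\xi_2\vee\xi_3\vee\xi_4,\qquad\xi_1\xi_2\xi_3\xi_4,$$
$$\xi_1\xi_2\vee\xi_2\xi_3\vee\xi_3\xi_4,\qquad\xi_1\xi_3\vee\xi_1\xi_4\vee\xi_2\xi_4.$$
These functions sum to $\xi_1+\xi_2+\xi_3+\xi_4$, so the model is layered. They give $H=1,4,1,1$, respectively, with mean $7/4$. ∎

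Nor does the lower bound for agent models extend from two seed sets to three.

**Proposition 2.** *There are a three-layer network using AND, three seed sets, a function $H$ of the form (2), and an agent model $\mathcal M$ with $\mathbb E^{\mathcal M}H<\mathbb E^{\rm LEM}H$.*

*Proof.* Let $v$ sense inert agents $1,2,3$ equally in every layer. Use their three pairs as seed sets, and let $H$ indicate that none activates $v$. In the LEM, the map of $v$ equals each $\xi_j$ with probability $1/27$, and each product of two or three variables with probability $6/27$. Thus $\mathbb E^{\rm LEM}H=6/27$.

Now use the identity
$$\xi_1+\xi_2+\xi_3+\xi_1\xi_2\xi_3=(\xi_1\vee\xi_2\vee\xi_3)+\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3.$$
Remove mass $1/27$ from each function on the left and add mass $1/27$ to each function on the right. The mean of the map is unchanged, while $\mathbb EH$ becomes $5/27$. ∎

**Remark 3.** Independence between agents is also needed. Let $m=1$, and let agents $3$ and $4$ each sense inert agents $1$ and $2$ equally. For independent fair bits $B,B'$, set
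$$y_3(\{1\})=y_4(\{2\})=B,\qquad y_3(\{2\})=y_4(\{1\})=B'.$$
Every single cascade has the same law as in the LTM. However, the probability that $\{1\}$ activates $3$ and $\{2\}$ activates $4$ is $1/2$, whereas every layered model gives $1/4$. Setting $y_4(\{2\})=1-B$ instead gives $0$.

## IX. Conclusion

For one seed set, the multiplex LTM and LEM have the same law. For several seed sets, they are the two extremes among layered models for convex functions of sums of increasing statistics, and one difference of variances decides whether their steady states agree jointly. When only the agents are independent, OR and AND are the only $a$-of-$m$ protocols that always admit a lower extreme for pairs of seed sets.

## References

[1] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, vol. 83, no. 6, pp. 1420–1443, 1978.

[2] T. C. Schelling, *Micromotives and Macrobehavior*. Norton, 1978.

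[3] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003, pp. 137–146.

[4] Y. D. Zhong, V. Srivastava, and N. E. Leonard, "Influence spread in the heterogeneous multiplex linear threshold model," arXiv:2008.04383, 2020.

[5] W. Chen, S.-H. Teng, and H. Zhang, "On the equivalence between high-order network-influence frameworks: General-threshold, hypergraph-triggering, and logic-triggering models," arXiv:2012.00355, 2020.

[6] A. Kagan, E. Levina, and J. Zhu, "Flexible modeling of information diffusion on networks with statistical guarantees," arXiv:2411.09100, 2024.

[7] W. Chen, "The local-to-global AD-k conjecture is resolved," arXiv:2609.16663, 2026.

[8] E. Mossel and S. Roch, "Submodularity of influence in social networks: From local to global," *SIAM J. Comput.*, vol. 39, no. 6, pp. 2176–2188, 2010.

[9] K. Kuulasmaa, "The spatial general epidemic and locally dependent random graphs," *J. Appl. Probab.*, vol. 19, no. 4, pp. 745–758, 1982.

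[10] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly*, vol. 60, pp. 176–179, 1953.

[11] A. H. Tchen, "Inequalities for distributions with given marginals," *Ann. Probab.*, vol. 8, no. 4, pp. 814–827, 1980.

[12] P. Glasserman and D. D. Yao, "Some guidelines and guarantees for common random numbers," *Management Sci.*, vol. 38, no. 6, pp. 884–908, 1992.

[13] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[14] J. Dhaene and M. Denuit, "The safest dependence structure among risks," *Insurance Math. Econom.*, vol. 25, pp. 11–21, 1999.

[15] J. Tian and J. Pearl, "Probabilities of causation: Bounds and identification," *Ann. Math. Artif. Intell.*, vol. 28, pp. 287–313, 2000.
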